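# The Straight-Through Estimator Learns Deep Multi-Channel Binarized CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a convolutional network of depth $L$, with $q$ channels per hidden layer and non-overlapping patches, in which every weight and every activation is a single bit. Such networks are trained with the straight-through estimator (STE), whose known recovery guarantees cover one hidden layer. We prove a recovery guarantee for every fixed depth and every fixed odd number of channels. The inputs are Gaussian, and the teacher is arbitrary outside a vanishing fraction of all networks. Stochastic gradient descent with the STE trains all layers together, with one constant step size, from a uniformly random initialization. With constant probability it recovers the teacher exactly, using a number of samples nearly linear in the input dimension. Restarts raise the probability arbitrarily close to one. They are also needed: with several channels, the same algorithm has constant probability of freezing at a network with duplicated channels and constant error. The proof rests on a convex cone that contains the forward and backward signals while they grow.

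## 1 Introduction

Binarized neural networks replace floating-point arithmetic by bit operations (Courbariaux et al., 2015; Hubara et al., 2016). Their loss is piecewise constant, so they are trained with the *straight-through estimator* (Hinton, 2012; Bengio et al., 2013). This method keeps a real latent weight behind each bit, takes signs in the forward pass, and ignores the signs in the backward pass. In a deep network, the error signal crosses many sign functions with a fictitious derivative at each one.

Existing theory shows that the STE can recover a planted filter in a network with one hidden layer (Yin et al., 2019; Long et al., 2023; Jeong et al., 2025). It also shows that wide deep networks can fit a training set while their hidden features barely move (Eamaz, 2026). Neither kind of result answers the following question.

> *Can the straight-through estimator, started at random, learn the hidden features of a deep binarized network?*

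We answer it affirmatively for convolutional networks with non-overlapping patches.

Fix a depth $L\ge2$, an odd number of channels $q$ and an odd patch size $p$. The spatial positions form a $p$-ary tree, with the leaves at level $0$ and the root at level $L$. The children of a node $v$ are written $v1,\dots,vp$. Each leaf carries an input $h_v=x_v\in\mathbb R^q$, so the input dimension is $d=qp^L$. A node at level $l\ge1$ computes

$$
z_v=\frac1{\sqrt{pq}}\sum_{j=1}^pW_{l,j}h_{vj},\qquad h_v=\operatorname{sgn}(z_v),\qquad W_{l,j}\in\{\pm1\}^{q_l\times q}.
$$

Here $q_l=q$ for $l<L$ and $q_L=1$. The output is $f_W(x)=h_{\rm root}$. Because $pq$ is odd, ties have probability zero.

The input is standard Gaussian. The label $y$ is the output $f_{W^*}(x)$ of a teacher, flipped independently with probability $\nu\in[0,1/2)$. The loss is the classification error, written as $(1-yf_W(x))/2$. Backpropagating as if each sign were the identity gives

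$$
\delta_{\rm root}=1,\qquad \delta_{vj}=\frac{W_{l,j}^\top\delta_v}{\sqrt{pq}}\quad(v\text{ at level }l),\qquad B_{l,j}=\sum_{v\text{ at level }l}\delta_vh_{vj}^\top .
$$

The surrogate gradient with respect to $W_{l,j}$ is $-yB_{l,j}/(2\sqrt{pq})$. We absorb the denominator into the step size.

> **Algorithm 1: SGD with the straight-through estimator**
>
> 1. Draw the entries of all latent matrices $\Theta_{l,j}(0)$ independently and uniformly from $[-1,1]$.
> 2. For $t=0,1,2,\dots$, set $W(t)=\operatorname{sgn}\Theta(t)$, draw a fresh sample $(x,y)$, and for all $l,j$ put
>
> $$\Theta_{l,j}(t+1)=\Theta_{l,j}(t)+\eta\,y\,B_{l,j}.$$

**Main Contributions.** We treat $L,q,\nu$ as constants and let $p$ be large.

First, for all but a vanishing fraction of teachers, Algorithm 1 has constant probability of reaching the teacher within $O(d\log^9d)$ samples and staying there forever. It needs no layerwise schedule, spectral initialization or normalization layer. To our knowledge, no earlier recovery guarantee for the STE allows more than one hidden layer.

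Second, we exhibit spurious limits and compute their error. Assign to every student channel a teacher channel in the same layer, with repetitions allowed. We show that each such assignment is reached with constant probability. Only the one-to-one assignments reproduce the teacher.

Third, we give formulas for the expected update that are accurate even at initialization, where the student's correlation with the teacher is only about $d^{-1/2}$.

**Technical Insights.** To leading order, the expected update of $\Theta_{l,j}$ is a multiple of $U_lW^*_{l,j}R_{l-1}^\top$. The matrix $R_{l-1}$ compares student and teacher channels in the forward pass, and $U_l$ compares them in the backward pass. If each row of these matrices has one strongly dominant entry, then every latent weight drifts toward the sign of a single teacher weight. Binarization then removes the interference from the other channels exactly.

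The difficulty is to preserve this dominance. The overlaps with the teacher must grow by a factor of about $\sqrt p$, and to leading order nothing opposes a mixing of the channels. An estimate that loses a constant factor each time the overlaps double is therefore useless. We show instead that, up to small errors, the current $R_l$ is a *positive combination of past values of $U_l$*, and conversely. A narrow convex cone that contains both at the start thus keeps containing them.

**Organization.** Section 2 reviews earlier work. Section 3 gives the formulas for the expected update, and Section 4 states the main theorems. Section 5 outlines the proof and Section 6 lists open questions. Complete proofs are in the appendix.

## 2 Related Works

**Recovery with the STE.** Yin et al. (2019) analyzed the population dynamics for one hidden layer with binary activations and real weights. Long et al. (2023) also quantized the filter and proved that the optimum is visited repeatedly. The closest result is due to Jeong et al. (2025). For one binary filter of size $n$ under a known output layer, they showed that $O(n^2)$ samples suffice for the averaged iterate, and $O(n^4)$ for the iterates to visit the teacher. These papers use $0/1$ activations and the squared loss, so our theorem does not formally contain theirs. It handles several channels and any fixed number of unknown binary layers.

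**Other analyses of quantized training.** Li et al. (2017) studied latent-weight methods for general objectives, and Ying (2026) studied stability and generalization in two-layer networks. Eamaz (2026) proved that wide deep networks with rounded activations and real weights reach zero training loss. With quantized weights, his guarantee for deep networks compares the loss with that of the best last layer on the initial features. In our setting, about half of the bits in every layer must change.

**Gradient methods for convolutional and deep teachers.** Brutzkus and Globerson (2017) showed that gradient descent learns one non-overlapping ReLU filter. Du et al. (2018) also trained the output layer. They found an invariant region inside the basin of the teacher and showed that a random start enters it with constant probability. Our proof uses this scheme with a different invariant. Zhong et al. (2017) treated several filters in one hidden layer, after a tensor initialization. Deep targets have been learned by layerwise training (Malach and Shalev-Shwartz, 2019; Ren et al., 2026), and by joint training with quadratic activations and skip connections (Allen-Zhu and Li, 2023). Our first phase is related to the alignment of layers in deep linear networks (Ji and Telgarsky, 2019) and to the search phase of online SGD (Ben Arous et al., 2021).

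## 3 Preliminaries

The symbols $c$, $C$, $O(\cdot)$ and $\asymp$ involve positive constants that depend only on $L,q,\nu$. We always take $p$ larger than such a constant. Norms of matrices and arrays are Euclidean. A star marks a quantity of the teacher, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

The *imbalance* of layer $l$ of a network is

$$
\max_{A\in\{\pm1\}^{q_l\times q}}\Big|\tfrac1p\#\{j:W_{l,j}=A\}-2^{-q_lq}\Big| .
$$

The teacher is *balanced* if each of its layers has imbalance at most $p^{-1/3}$. By Hoeffding's inequality, this holds for all but a fraction $Ce^{-2p^{1/3}}$ of teachers. **We assume throughout that the teacher is balanced.**

A student is *$\mu$-small* if each of its layers has imbalance at most $\mu$ and satisfies

$$
\Big|\frac1p\sum_j\varphi(W_{l,j})\,\psi(W^*_{l,j})\Big|\le\mu\qquad\text{whenever }\varphi\text{ is odd and }|\varphi|,|\psi|\le1. \tag{1}
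$$

Every student is $1$-small.

The *overlap* of layer $l$ is the linear map $M_l(X)=\frac1p\sum_jW_{l,j}XW_{l,j}^{*\top}$. We identify it with the array

$$
M_l[a,b,i,k]=\frac1p\sum_jW_{l,j}[a,i]\,W^*_{l,j}[b,k],
$$

and write $M_l^\dagger$ for its adjoint. The *forward signal* is $R_l=\mathbb E[h_vh_v^{*\top}]$ for $v$ at level $l$, so $R_0=I$. The *backward signal* is defined by $U_L=1$ and $U_{l-1}=M_l^\dagger(U_l)$. Let $\sigma_{l,a}^2\le q$ be the variance of $z_v[a]$ at level $l$. Put $\gamma=\sqrt{2/\pi}$ and $\kappa=1/(24L)$.

**Theorem 3.1.** *Let the student be $\mu$-small and let $1\le l\le L$. Then $\|R_l\|=O(\mu^l)$, $\sigma_{l,a}^2=1+O(\mu)$ and $\sigma^{*2}_{l,b}=1+O(p^{-1/3})$. Whenever $\sigma_{l,a}>0$,*

$$
R_l[a,b]=\frac2\pi\arcsin\frac{M_l(R_{l-1})[a,b]}{q\,\sigma_{l,a}\,\sigma^*_{l,b}}+O\Big(\frac{p^{-\kappa}\mu^l}{\sigma_{l,a}}\Big).
$$

**Theorem 3.2.** *Let the student be $\mu$-small and put $\alpha_l=\gamma q^{-1/2}(\gamma/q)^{L-l}$. For every $l$ and $j$,*

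$$
\mathbb E[yB_{l,j}]=\frac{1-2\nu}{\sqrt p}\Big(\alpha_l\,U_lW^*_{l,j}R_{l-1}^\top+O(p^{-\kappa}\mu^{L-1})\Big).
$$

The powers of $\mu$ in the error terms are essential. The central limit theorem alone gives an error much larger than the signal at initialization.

## 4 Main Result

An *assignment* $\boldsymbol\pi$ consists of maps $\pi_l:[q_l]\to[q_l]$ for $0\le l\le L$, with $\pi_0$ the identity. It defines a network $W^{\boldsymbol\pi}$ by

$$
W^{\boldsymbol\pi}_{l,j}[a,i]=W^*_{l,j}[\pi_l(a),\pi_{l-1}(i)].
$$

If every $\pi_l$ is a bijection, this is the teacher with its channels renamed, and it computes the same function.

An entry $[a,b]$ of a signal at level $l$ is *matched* if $b=\pi_l(a)$. An entry $[a,b,i,k]$ of an array of layer $l$ is matched if $b=\pi_l(a)$ and $k=\pi_{l-1}(i)$. Let $E_l$ be the unit-norm matrix with $q_l^{-1/2}$ in the matched entries and zero elsewhere. The array $U\otimes R$ has entries $U[a,b]R[i,k]$ and acts as $X\mapsto\langle R,X\rangle U$.

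We call an initialization *$(\boldsymbol\pi,\theta)$-good* if it satisfies three conditions.

* **(I1)** $\|\sqrt p\,M_l(0)-E_l\otimes E_{l-1}\|\le\theta/10$ for every $l$.
* **(I2)** $W(0)$ is $(p^{-1/2}\log p)$-small.
* **(I3)** For all $l,A,a,i$ and all real $\lambda$,

$$
\Big|\frac1p\sum_{j:\,W^*_{l,j}=A}\Big(\operatorname{sgn}(\Theta_{l,j}(0)[a,i]+\lambda)-W_{l,j}(0)[a,i]-\operatorname{clip}\lambda\Big)\Big|\le p^{-1/5}\big(|\lambda|+p^{-1/2}\big).
$$

**Theorem 4.1.** *There is a constant $\theta>0$ with the following property. Let the initialization be $(\boldsymbol\pi,\theta)$-good, and let*

$$
0<\eta\le\frac{p^{-(L+1)/2}}{\log^7p},\qquad T=\Big\lceil\frac{p^{(L-1)/2}\log^2p}{\eta}\Big\rceil .
$$

*With probability at least $1-C/p$ over the samples, $W(t)=W^{\boldsymbol\pi}$ for every $t\ge T$.*

The initialization of Algorithm 1 knows nothing about the teacher, yet it meets these conditions often enough.

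**Theorem 4.2.** *For every fixed $\theta>0$ there is $c_\theta>0$ such that, for all large $p$ and every assignment $\boldsymbol\pi$, the uniform initialization is $(\boldsymbol\pi,\theta)$-good with probability at least $c_\theta$.*

Taking every $\pi_l$ to be the identity gives our recovery guarantee.

**Corollary 4.3.** *Run Algorithm 1 with $\eta=p^{-(L+1)/2}\log^{-7}p$. With probability at least $c$, we have $W(t)=W^*$ for all $t\ge\lceil p^L\log^9p\rceil$. Among $\lceil C\log(1/\delta)\rceil$ independent runs, at least one recovers the teacher with probability at least $1-\delta$.*

**Remark 1.** This is not a local convergence result. Under (I1), each filter agrees with its target in a fraction $\frac12+O(p^{-1/2})$ of its bits, as a random guess does. Under (I2), the correlation between the two outputs is $O(d^{-1/2}\log^Ld)$.

**Remark 2.** The success probability does not depend on $p$ or on the teacher. Our lower bound on it deteriorates quickly with $L$ and $q$, and we have not optimized it.

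**Remark 3.** The form of the loss matters. On outputs in $\{\pm1\}$, the squared loss is a multiple of ours. Its surrogate gradient, however, has an additional term that does not involve the label. Our theorems do not cover that update.

### 4.1 The STE Can Converge to a Spurious Network

Theorems 4.1 and 4.2 do not require the maps $\pi_l$ to be bijections. Define

$$
n_l=\tfrac1q\,\#\{(i,i'):\pi_l(i)=\pi_l(i')\},\qquad \rho_0=1,\qquad \rho_l=\frac2\pi\arcsin\frac{\rho_{l-1}}{\sqrt{n_{l-1}}}.
$$

**Theorem 4.4.** *For every assignment, $\mathbb P(f_{W^{\boldsymbol\pi}}\ne f_{W^*})=(1-\rho_L)/2+o(1)$ as $p\to\infty$. We have $\rho_L<1$ unless every $\pi_l$ is a bijection. In particular, let $q\ge3$ and let $\eta$ be as in Theorem 4.1. With constant probability, Algorithm 1 settles forever at a network that disagrees with the teacher with probability at least $\frac12(1-q^{-(L-1)/2})-o(1)$.*

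## 5 Proof Sketch

Fix an assignment and a good initialization. Put

$$
\varepsilon=\frac{(1-2\nu)\eta}{\sqrt p},\qquad \zeta=\frac1{\log^2p},\qquad \Lambda_l(t)=\varepsilon\alpha_l\sum_{r<t}U_l(r)\otimes R_{l-1}(r).
$$

### 5.1 Qualitative Analysis: Two Invariants

We first reduce the dynamics to the arrays $\Lambda_l$, whose size does not depend on $p$. Write $(\Lambda*A)[a,i]=\sum_{b,k}\Lambda[a,b,i,k]A[b,k]$, so that $(U\otimes R)*A=UAR^\top$. Define the residual $\Xi$ by

$$
\Theta_{l,j}(t)=\Theta_{l,j}(0)+\Lambda_l(t)*W^*_{l,j}+\Xi_{l,j}(t). \tag{2}
$$

With $A$ a uniformly random sign matrix, let

$$
\Gamma(\Lambda)[a,b,i,k]=\mathbb E_A\big[A[b,k]\operatorname{clip}\big((\Lambda*A)[a,i]\big)\big].
$$

The map $\Gamma$ is Lipschitz, and $\Gamma(\Lambda)=\Lambda$ when $\|\Lambda\|\le1/q$.

**Lemma 5.1 (Reduction).**

*(a) There is an event $\mathcal E$ of probability at least $1-C/p$ on which the following holds for all $t\le T$. If $W(r)$ is $\mu_r$-small for each $r<t$, then*

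$$
\max_{l,j}\|\Xi_{l,j}(t)\|\le C\zeta p^{-1/2}+C\varepsilon p^{-\kappa}\sum_{r<t}\mu_r^{L-1}.
$$

*(b) Let $s\ge p^{-1/2}$. Suppose that $\|\Lambda_l(t)\|=O(s)$ and $\|\Xi_{l,j}(t)\|=O(\zeta s)$ for all $l,j$. Then $W(t)$ is $(p^{-1/2}\log p+O(s))$-small, and*

$$
M_l(t)=M_l(0)+\Gamma(\Lambda_l(t))+O(\zeta s).
$$

For a signal $X$ at level $l$, let $\tau(X)=\langle X,E_l\rangle$ and $X^\perp=X-\tau(X)E_l$. Let $X^{\rm off}$ consist of the unmatched entries of $X$. Define a seminorm and a family of convex cones by

$$
N(X)=10q\,\|X^\perp\|+\frac{\|X^{\rm off}\|}{\theta},\qquad \mathcal K(g)=\{X:N(X)\le g\,\tau(X)\}.
$$

The first term of $N$ keeps the matched entries comparable to each other. The second keeps the unmatched entries much smaller. We measure progress by

$$
s_l(t)=p^{-1/2}+\varepsilon\alpha_l\sum_{r<t}\tau(U_l(r))\,\tau(R_{l-1}(r)),\qquad m(t)^2=\frac1p+\varepsilon\sum_{r<t}\prod_{l=1}^Ls_l(r).
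$$

**Lemma 5.2 (Invariance I: the signals stay in a cone).** *There is a constant $m_1>0$, independent of $\theta$, with the following property. Let $\theta\le1/(10q)$, let $p$ be large in terms of $\theta$, and let $t_1$ be the first time at which $m(t)\ge m_1$. On $\mathcal E$,*

$$
t_1=O(\varepsilon^{-1}p^{(L-2)/2}\log p),\qquad s_l(t_1)\asymp1,
$$

*and $U_l(t),R_{l-1}(t)\in\mathcal K(3)$ for all $1\le l\le L$ and $t<t_1$. The implied constants do not depend on $\theta$.*

Once the overlaps have constant size, a cruder estimate suffices.

**Lemma 5.3 (Invariance II: matched entries dominate).** *For each $c_1>0$ there are $c_2,C_2,\omega_0>0$ with the following property. Suppose that in every $M_l$ the matched entries are at least $c_1$ and the unmatched entries have absolute value at most $\omega$, where $\zeta\le\omega\le\omega_0$. Then in every $U_l$ and $R_{l-1}$ the matched entries are at least $c_2$ and the unmatched entries have absolute value at most $C_2\omega$.*

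### 5.2 Quantitative Analysis: Two Phases

In the first phase, $m(t+1)-m(t)\asymp\varepsilon\,m(t)^{L-1}$. Since $m(0)=p^{-1/2}$, this phase accounts for almost all of the samples. The overlaps double about $\log p$ times during it, and convexity prevents a constant-factor loss at each doubling.

In the second phase, every latent weight moves toward its assigned sign at a speed of order $\varepsilon$. The unmatched entries may now grow exponentially, but only at rate $O(\varepsilon)$ and for $O(1/\varepsilon)$ steps. A small $\theta$ pays for this growth.

**Lemma 5.4 (Second phase).** *If $\theta$ is a small enough constant, then on $\mathcal E$ there is a time $t_2\le t_1+O(1/\varepsilon)$ such that $W^{\boldsymbol\pi}_{l,j}[a,i]\,\Theta_{l,j}(t_2)[a,i]\ge1$ for all $l,j,a,i$.*

After $t_2$, the drift pushes every latent weight away from zero, and the noise is very unlikely to flip any bit again.

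## 6 Conclusion and Future Works

We proved that the straight-through estimator can recover every bit of a deep multi-channel convolutional network from a random start. We also proved that it can converge to networks with duplicated channels. Both outcomes come from one invariant cone, placed around different assignments of channels.

Our constants depend poorly on the depth and the number of channels. A penalty that discourages duplicated channels might raise the success probability of a single run. It is also open whether the theorem extends to clipped surrogates, other losses or overlapping patches. With overlap, the children of a node are dependent, and our proof of Theorem 3.1 no longer applies.

## A Proofs of Section 3

The subtrees below the children of a node are independent and identically distributed. Negating the input negates every activation of both networks. For a function $F$ on a discrete cube, $\widehat F$ denotes its vector of degree-one Fourier coefficients under the uniform measure.

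Let $\Sigma$ be the covariance of $h_{vj}$, which has unit diagonal. The average of $A\Sigma A^\top$ over all sign matrices $A$ is $qI$. A layer with imbalance $\beta$ therefore satisfies

$$
\operatorname{Cov}(z_v)=\frac1{pq}\sum_jW_{l,j}\Sigma W_{l,j}^\top=I+O(\beta). \tag{3}
$$

**Lemma A.1.** *Let $V$ be a sum of $p$ independent centered vectors of bounded dimension, each of norm $O(p^{-1/2})$. It can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\mathbb E\|V-G\|=O(p^{-1/6})$. If $V[a]$ has standard deviation $\sigma>0$, then $\mathbb P(\operatorname{sgn}V[a]\ne\operatorname{sgn}G[a])=O(p^{-1/12}/\sigma)$.*

*Proof.* Smoothing a $1$-Lipschitz function with a Gaussian kernel of width $u$ changes it by $O(u)$ and makes its third derivatives $O(u^{-2})$. By Lindeberg's replacement argument, its expectations under $V$ and $G$ differ by $O(u+u^{-2}p^{-1/2})$. Take $u=p^{-1/6}$ and apply Kantorovich duality.

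The two signs can differ only if $|G[a]|\le p^{-1/12}$ or $\|V-G\|\ge p^{-1/12}$. Markov's inequality and $\sigma=O(1)$ finish the proof. ∎

**Lemma A.2 (Influence of one child).** *There is a constant $\beta_0>0$ with the following property. Let every layer of a network have imbalance at most $\beta\le\beta_0$, and let $v$ be at level $l\ge1$. Then $h_v$ takes each value in $\{\pm1\}^{q_l}$ with probability at least $c$. Moreover, let $F$ be odd with $|F|\le1$, and put $A=W_{l,j}$.*

*(a) If $l=1$, then $\mathbb E[F(h_v)x_{vj}]=\gamma(pq)^{-1/2}A^\top(\widehat F+O(\beta))$.*

*(b) If $l\ge2$, then $\mathbb E[F(h_v)\mid h_{vj}=u]=p^{-1/2}(P_AF)(u)$. Here $P_A$ is a linear map between odd functions that depends on $j$ only through $A$. It satisfies $P_{-A}=-P_A$ and*

$$
(P_AF)(u)=\gamma q^{-1/2}\langle\widehat F,Au\rangle+O(\beta+p^{-1/24}).
$$

*Proof.* The lower bound on the probabilities follows from (3), together with Lemma A.1 when $l\ge2$.

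For a standard Gaussian vector $G$ we have $\mathbb E[G\,F(\operatorname{sgn}G)]=\gamma\widehat F$. Changing the covariance by $O(\beta)$ changes this by $O(\beta)$, as one sees by differentiating the density. Hence, if $(G,S')$ is centered Gaussian with $\operatorname{Cov}(G)=I+O(\beta)$, regressing $S'$ on $G$ gives

$$
\mathbb E[S'F(\operatorname{sgn}G)]=\big\langle\mathbb E[S'G],\ \gamma\widehat F+O(\beta)\big\rangle. \tag{4}
$$

This proves (a).

For (b), the conditional expectation is odd in $u$ by symmetry. Children with equal weight matrices are exchangeable, so it depends on $j$ only through $A$. If $W_{l,j'}=-A$, the substitution $(h_{vj},h_{vj'})\mapsto(-h_{vj'},-h_{vj})$ preserves both $z_v$ and the joint law of the children. Therefore $P_{-A}=-P_A$.

Let $w\ge c$ be the fraction of indices $j$ with $W_{l,j}=A$, and let $X$ be a generic child. For an odd function $\varphi$ with $|\varphi|\le1$, put $S=p^{-1/2}\sum_{j:W_{l,j}=A}\varphi(h_{vj})$. Then

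$$
\mathbb E[S\,F(h_v)]=w\,\mathbb E[\varphi(X)\,P_AF(X)],\qquad \mathbb E[Sz_v]=wq^{-1/2}\,\mathbb E[\varphi(X)AX].
$$

Couple $(z_v,S)$ with a Gaussian pair $(G,S')$ by Lemma A.1. The left side of (4) differs from $\mathbb E[S\,F(h_v)]$ by at most

$$
\mathbb E|S-S'|+2(\mathbb ES'^2)^{1/2}\,\mathbb P(h_v\ne\operatorname{sgn}G)^{1/2}=O(p^{-1/24}).
$$

It follows that

$$
\mathbb E\Big[\varphi(X)\big(P_AF(X)-\gamma q^{-1/2}\langle\widehat F,AX\rangle\big)\Big]=O(\beta+p^{-1/24}).
$$

Take $\varphi=\mathbf 1_{\{u\}}-\mathbf 1_{\{-u\}}$ and use $\mathbb P(X=u)\ge c$. ∎

**Proof of Theorem 3.1.** The variance estimates are (3). We next show that, for $v$ at level $l\ge1$,

$$
|\mathbb E[F(h_v)F'(h^*_v)]|\le C\mu^l\qquad\text{for all odd }F,F'\text{ bounded by }1. \tag{5}
$$

This includes $\|R_l\|=O(\mu^l)$. It is trivial if $\mu>\beta_0$, so assume $\mu\le\beta_0$.

*The first level.* Let $Z$ and $Z^*$ collect all first-layer preactivations of the two networks. They are jointly Gaussian and independent across patches. Within a patch, their covariances are close to $I$, and their cross-covariance is $M_1(I)/q=O(\mu)$ by (1). All their canonical correlations are therefore $O(\mu)$.

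Expand functions of $Z$ and $Z^*$ in Hermite polynomials of the canonical variables, as in Gebelein (1941). Odd functions have correlation $O(\mu)$. Centered even functions start at degree two, so they have correlation $O(\mu^2)$. The first fact proves (5) for $l=1$. The second applies to even functions of the activations at every level.

*The inductive step.* Let $l\ge2$ and let $(X,X^*)=(h_{vj},h^*_{vj})$. By symmetry, an odd function of one is uncorrelated with an even function of the other. The singular value decomposition thus gives orthonormal bases $(\varphi_n)$ for functions of $X$ and $(\varphi_n^*)$ for functions of $X^*$ such that:

* both bases begin with the constant function;
* $\varphi_n$ and $\varphi_n^*$ are both odd or both even;
* $\mathbb E[\varphi_n(X)\varphi^*_{n'}(X^*)]=0$ for $n\ne n'$.

All values of $X$ and $X^*$ have probability at least $c$, so the basis functions are bounded. By induction, the odd pairs have correlation $O(\mu^{l-1})$. The nonconstant even pairs have correlation $O(\mu^2)$.

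Following the tensorization argument of Witsenhausen (1975), expand $F(h_v)$ and $F'(h_v^*)$ in products of these bases over the $p$ children. Only products with an odd number of odd factors occur. If such a product has at least two nonconstant factors, then it has either an odd and a nonconstant even factor, or three odd factors. Its correlation with its partner is then $O(\mu^{l+1})$. By Cauchy–Schwarz and Parseval's identity, all these products together contribute $O(\mu^{l+1})$.

The products with one nonconstant factor form the conditional expectations of Lemma A.2(b). Hence

$$
\mathbb E[F(h_v)F'(h_v^*)]=\frac1p\sum_j\mathbb E\Big[(P_{W_{l,j}}F)(X)\,(P^*_{W^*_{l,j}}F')(X^*)\Big]+O(\mu^{l+1}).
$$

Expand both factors in the odd characters of the cube. Each pair of characters has expectation $O(\mu^{l-1})$ by induction. The coefficients of $P_AF$ are bounded odd functions of $A$, so by (1) the average over $j$ supplies another factor $O(\mu)$. This proves (5).

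The error term in Lemma A.2(b) is also odd in $A$, so the same argument applies to it. Taking $F$ and $F'$ to be coordinates, we obtain

$$
R_l=\frac2{\pi q}M_l(R_{l-1})+O\big((\mu+p^{-1/24})\mu^l\big). \tag{6}
$$

*The arcsine formula.* The cross-covariance of $z_v$ and $z_v^*$ is exactly $M_l(R_{l-1})/q$. Centered Gaussian variables with correlation $\rho$ have signs with correlation $\frac2\pi\arcsin\rho$. This settles $l=1$.

Let $l\ge2$. If $\mu\le p^{-\kappa}$, the formula follows from (6), the variance estimates, the bound $M_l(R_{l-1})=O(\mu^l)$ and $\arcsin u=u+O(u^3)$. If $\mu>p^{-\kappa}$, Lemma A.1 gives the formula with error $O(p^{-1/12}/\sigma_{l,a})$. This suffices because $\mu^l\ge p^{-1/24}$. ∎

**Proof of Theorem 3.2.** Label noise multiplies the expectation by $1-2\nu$, so we may replace $y$ by $f_{W^*}$. The teacher's output depends on the subtree below $v$ only through $h_v^*$. For $l\ge1$, define the odd functions

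$$
\Phi_{l,a}(u)=\sum_{v\text{ at level }l}\delta_v[a]\ \mathbb E[f_{W^*}\mid h_v^*=u].
$$

The vectors $\delta_v$ do not depend on the input. We have $\Phi_{L,1}(u)=u$. For $l\ge2$, the tower property gives

$$
\Phi_{l-1,i}=\frac1{p\sqrt q}\sum_j\sum_aW_{l,j}[a,i]\,P^*_{W^*_{l,j}}\Phi_{l,a}.
$$

By (1), this linear recursion has norm $O(\mu)$. Again by (1), replacing $P^*$ by its leading term from Lemma A.2(b) changes the recursion by $O(p^{-1/24}\mu)$. The leading term acts on degree-one coefficients as $(\gamma/q)M_l^\dagger$. Downward induction gives $\|U_l\|=O(\mu^{L-l})$ and

$$
\Phi_{l,a}(u)=(\gamma/q)^{L-l}(U_lu)[a]+O(p^{-1/24}\mu^{L-l}). \tag{7}
$$

All nodes at one level have the same law. Conditioning on the subtree below each of them shows that

$$
\mathbb E\big[f_{W^*}B_{l,j}[a,i]\big]=\mathbb E\big[\Phi_{l,a}(h_v^*)\,h_{vj}[i]\big].
$$

For $l=1$, the claim follows from (7) and Lemma A.2(a). For $l\ge2$, the right side equals

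$$
p^{-1/2}\,\mathbb E\big[(P^*_{W^*_{l,j}}\Phi_{l,a})(h^*_{vj})\ h_{vj}[i]\big].
$$

By (7) and Lemma A.2(b), the function $P^*_{W^*_{l,j}}\Phi_{l,a}$ equals $u\mapsto\alpha_l(U_lW^*_{l,j}u)[a]$ plus an odd function of size $O(p^{-1/24}\mu^{L-l})$. In the last expectation, the linear part contributes $\alpha_l(U_lW^*_{l,j}R_{l-1}^\top)[a,i]$. By (5), the remainder contributes $O(p^{-1/24}\mu^{L-1})$. ∎

## B Proofs of the Convergence Results

### B.1 Reduction to the Overlaps

**Proof of Lemma 5.1.** (a) Given the past, $B_{l,j}[a,i]=\sum_v\delta_v[a]h_{vj}[i]$ is a fixed linear combination of independent fair signs or standard Gaussians. There are $p^{L-l}$ terms and $|\delta_v[a]|\le(q/p)^{(L-l)/2}$. The centered entries of $yB_{l,j}$ are therefore conditionally sub-Gaussian with parameter $O(1)$.

Apply the maximal Azuma inequality and a union bound over the $O(p)$ entries. With probability at least $1-C/p$, the martingale part of every latent weight stays below

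$$
C\eta\sqrt{T\log p}=O(\zeta p^{-1/2})
$$

up to time $T$. Call this event $\mathcal E$. The rest of $\Xi$ is the accumulated error from Theorem 3.2.

(b) Fix $l,a,i,A$ and put $\lambda=(\Lambda_l(t)*A)[a,i]=O(s)$. By (2), for every $j$ with $W^*_{l,j}=A$, the latent weight $\Theta_{l,j}[a,i]$ has moved by an amount in $[\lambda-C\zeta s,\lambda+C\zeta s]$. The sign function is monotone, so we may apply (I3) at the two endpoints. Since the teacher is balanced, this gives

$$
\frac1p\sum_{j:W^*_{l,j}=A}\big(W_{l,j}(t)-W_{l,j}(0)\big)[a,i]=2^{-q_lq}\operatorname{clip}\lambda+O(\zeta s).
$$

Multiply by $A[b,k]$ and sum over $A$ to obtain the formula for $M_l(t)$.

A bit can have changed only if its initial latent weight has absolute value $O(s)$. By (I3), this affects a fraction $O(s)$ of the indices $j$. The smallness claim now follows from (I2). ∎

### B.2 Analysis of Phase I

**Proof of Lemma 5.2.** No constant in this proof depends on $\theta$, apart from the lower bound on $p$. Define

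$$
g(m)=1+\sqrt m+\frac{\log(m\sqrt p)}{\log p}.
$$

On $[p^{-1/2},1]$, this function is increasing and takes values in $[1,3]$. We prove the following by induction on $t<\min(t_1,T)$.

* **(H1)** $U_l(t),R_{l-1}(t)\in\mathcal K(g(m(t)))$ for $1\le l\le L$.
* **(H2)** At time $t$, the ratios $\dfrac{\tau(R_l)}{\frac2{\pi q}s_l\,\tau(R_{l-1})}$ for $1\le l<L$ and $\dfrac{\tau(U_{l-1})}{s_l\,\tau(U_l)}$ for $1<l\le L$ lie in $[0.8,1.2]$.
* **(H3)** $W(t)$ is $(2m(t)\log p)$-small.

Assume these for all $r<t$, and write $m=m(t)$. If $X\in\mathcal K(3)$, then $\|X^\perp\|\le0.3\,\tau(X)$. Consequently

$$
0.9\,\tau(X)\tau(X')\le\langle X,X'\rangle\le1.1\,\tau(X)\tau(X')\qquad\text{for }X,X'\in\mathcal K(3). \tag{8}
$$

*Step 1: the layers have comparable sizes.* By (H2),

$$
s_l(r+1)-s_l(r)\asymp\varepsilon\prod_{l'\ne l}s_{l'}(r).
$$

While all $s_{l'}(r)\le1$, this increment is at most $C\varepsilon\le s_l(r)$. Hence $s_l(r+1)^2-s_l(r)^2\asymp\varepsilon\prod_{l'}s_{l'}(r)$. Summing gives $s_l\asymp m$, which in turn keeps $s_l\le1$ if $m_1$ is small. Thus

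$$
s_l(r)\asymp m(r)\quad(r\le t),\qquad m(r+1)-m(r)\asymp\varepsilon\,m(r)^{L-1}\quad(r<t). \tag{9}
$$

*Step 2: the overlaps are nearly linear in $\Lambda$.* By (H1) and (9), $\|\Lambda_l(t)\|=O(m)$. This is at most $1/q$ if $m_1$ is small. By (9), $\varepsilon\sum_{r<t}m(r)^{L-1}=O(m)$. So (H3) and Lemma 5.1(a) give $\|\Xi_{l,j}(t)\|=O(\zeta m)$.

Lemma 5.1(b) now shows that $W(t)$ is $(p^{-1/2}\log p+O(m))$-small, which implies (H3). It also gives

$$
M_l(t)=\widetilde M_l+O(\zeta m),\qquad\text{where }\widetilde M_l=M_l(0)+\Lambda_l(t). \tag{10}
$$

*Step 3: the overlaps map the cone strictly inside itself.* Let $X\in\mathcal K(3)$ be a signal at level $l-1$ with $\tau(X)=1$. Then

$$
\widetilde M_l(X)=M_l(0)(X)+\sum_{r<t}\varepsilon\alpha_l\,\langle R_{l-1}(r),X\rangle\,U_l(r). \tag{11}
$$

Since $\theta\le1/(10q)$, we have $N(Y)\le2\|Y\|/\theta$ for every $Y$. By (I1), the first term of (11) therefore lies in $\mathcal K(1/2)$, and its $\tau$-value is within $10\%$ of $p^{-1/2}$.

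By (8) and (H1), the term with index $r$ lies in $\mathcal K(g(m(r)))$, and its $\tau$-value is within $10\%$ of $s_l(r+1)-s_l(r)$. Adding up, $\tau(\widetilde M_l(X))\in[0.9,1.1]\,s_l(t)$.

Let $r_0\le t$ be the first time with $m(r_0)>m/2$. The first term of (11) and the terms with $r<r_0$ have total $\tau$-value at least $0.9\,s_l(r_0)\ge c\,s_l(t)$. All of these terms lie in $\mathcal K\big(g(m)-c(\sqrt m+1/\log p)\big)$. The remaining terms lie in $\mathcal K(g(m))$. The triangle inequality for $N$ gives

$$
\widetilde M_l(X)\in\mathcal K(g(m)-2\Delta),\qquad\text{where }\Delta=c\,(\sqrt m+1/\log p).
$$

The error in (10) changes $N$ by $O(\zeta m/\theta)$ and $\tau$ by $O(\zeta m)$. Since $\zeta/\theta=o(1/\log p)$,

$$
M_l(t)(X)\in\mathcal K(g(m)-\Delta),\qquad \tau(M_l(t)(X))\in[0.85,1.15]\,s_l(t). \tag{12}
$$

Exchanging the roles of $U_l$ and $R_{l-1}$ proves (12) for the adjoint $M_l(t)^\dagger$ and signals $X$ at level $l$.

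*Step 4: the two passes.* We have $U_L,R_0\in\mathcal K(0)$. Applying (12) to the adjoints, from the top layer down, proves (H1) and (H2) for the backward signals.

For the forward signals we proceed upward. Suppose the claims hold through level $l-1$, and let $Y=M_l(t)(R_{l-1}(t))$. By (12), $Y\in\mathcal K(g(m)-\Delta)$ and $\tau(Y)\asymp m^l$. By Step 2, the variances in Theorem 3.1 are $1+O(m+\zeta)$. That theorem and (H3) give

$$
\tfrac{\pi q}2\,R_l[a,b]=\big(1+O(m+\zeta)\big)\,Y[a,b]+O(\zeta m^l).
$$

Let $D=\frac{\pi q}2R_l-Y$. The multiplicative error acts entry by entry, and $\|Y^{\rm off}\|/\theta\le3\tau(Y)$. Therefore

$$
N(D)+|\tau(D)|\le C\,(m+\zeta/\theta)\,\tau(Y).
$$

It follows that $R_l\in\mathcal K\big(g(m)-\Delta+C(m+\zeta/\theta)\big)$. If $m_1$ is small and $p$ is large, then $C(m+\zeta/\theta)\le\Delta$ and $|\tau(D)|\le0.01\,\tau(Y)$. This proves (H1) and (H2) and closes the induction.

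*Step 5: duration.* By (9), each step before $\min(t_1,T)$ multiplies $m$ by at least $1+c\varepsilon p^{-(L-2)/2}$ and at most $2$. Hence $t_1=O(\varepsilon^{-1}p^{(L-2)/2}\log p)=o(T)$, and $s_l(t_1)\asymp m_1$. ∎

### B.3 Analysis of Phase II

**Proof of Lemma 5.3.** Constants in this proof may depend on $c_1$. All overlaps and signals are bounded.

Suppose a bounded matrix $X$ has matched entries at least $c$. In $M_l(X)[a,b]=\sum_{i,k}M_l[a,b,i,k]X[i,k]$, the unmatched entries of $M_l$ contribute $O(\omega)$. The matched entries contribute only if $b=\pi_l(a)$, and then at least $c_1c$. So for small $\omega_0$, the matrix $M_l(X)$ has matched entries bounded below and unmatched entries $O(\omega)$. The same holds for $M_l^\dagger$. Starting from $U_L=1$, this proves the claim for the backward signals.

For the forward signals, start from $R_0=I$ and apply the same observation to $M_l(R_{l-1})$. By Cauchy–Schwarz, $q\,\sigma_{l,a}\sigma^*_{l,\pi_l(a)}$ is at least the matched entry in row $a$ of this matrix. Hence $c\le\sigma_{l,a}\le\sqrt q$. Now use Theorem 3.1 with $\mu=1$, the bounds $|u|\le|\arcsin u|\le\frac\pi2|u|$, and $p^{-\kappa}\le\zeta\le\omega$. ∎

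**Proof of Lemma 5.4.** If $X\in\mathcal K(3)$, its matched entries are at least $0.7\,\tau(X)/\sqrt q$ and its unmatched entries have absolute value at most $3\theta\,\tau(X)$. By Lemma 5.2, the matched entries of $\Lambda_l(t_1)$ are therefore at least $2c_1$, for a constant $c_1\in(0,1/2]$ independent of $\theta$. The unmatched entries are $O(\theta)$.

Let $\omega(t)$ be $\theta$ plus the largest absolute value of an unmatched entry of any $\Lambda_l(t)$. Consider a time $t\in[t_1,t_1+O(1/\varepsilon)]$, and note that $t\le T$. The signals are bounded, so $\|\Lambda_l(t)\|=O(1)$. Apply Lemma 5.1(a), using (H3) before $t_1$ and $\mu_r=1$ from $t_1$ on. It gives $\|\Xi_{l,j}(t)\|=O(\zeta)$. Lemma 5.1(b) then gives $M_l(t)=\Gamma(\Lambda_l(t))+O(\zeta)$.

On an array with only matched entries, $\Gamma$ clips each entry. Also $\Gamma$ is Lipschitz, and the $O(\zeta)$ error is below $\theta$ for large $p$. Hence $M_l(t)$ is within $O(\omega(t))$ of the clipped matched part of $\Lambda_l(t)$.

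It follows that there is a constant $\omega_1\le1/(2q^2)$, independent of $\theta$, such that Lemma 5.3 applies whenever $\omega(t)\le\omega_1$ and all matched entries of the $\Lambda_l(t)$ are at least $2c_1$. At such a step, every matched entry increases by at least $c_3\varepsilon$, and

$$
\omega(t+1)\le(1+C_3\varepsilon)\,\omega(t).
$$

The constants $c_3$ and $C_3$ do not depend on $\theta$.

Put $t_2=t_1+\lceil3/(c_3\varepsilon)\rceil$. Since $\omega(t_1)\le C\theta$, we can choose $\theta$ so small that $\omega(t_1)e^{4C_3/c_3}\le\omega_1$. By induction, both conditions then persist up to $t_2$. At that time all matched entries are at least $3$, and (2) gives

$$
W^{\boldsymbol\pi}_{l,j}[a,i]\,\Theta_{l,j}(t_2)[a,i]\ge-1+3-q^2\omega_1-O(\zeta)\ge1. \qquad\blacksquare
$$

**Proof of Theorem 4.1.** By Lemmas 5.1, 5.2 and 5.4, with probability at least $1-C/p$ there is a time at most $T$ at which every latent weight has the sign of $W^{\boldsymbol\pi}$ and absolute value at least $1$. The first such time is a stopping time.

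At $W^{\boldsymbol\pi}$, the matched entries of each overlap equal $1$. The unmatched entries are $O(p^{-1/3})$, because the teacher is balanced. Lemma 5.3 with $\omega=\zeta$ and Theorem 3.2 with $\mu=1$ show that

$$
\eta\,W^{\boldsymbol\pi}_{l,j}[a,i]\ \mathbb E\big[yB_{l,j}[a,i]\big]\ge c\varepsilon .
$$

Until some bit flips, each quantity $W^{\boldsymbol\pi}_{l,j}[a,i]\Theta_{l,j}[a,i]$ therefore follows a random walk with drift at least $c\varepsilon$ and sub-Gaussian parameter $O(\eta)$. By the exponential supermartingale inequality, such a walk ever drops by $1$ with probability at most $\exp(-c\varepsilon/\eta^2)\le e^{-cp}$. A union bound over the $O(p)$ weights completes the proof. ∎

## C Proof for the Random Initialization

**Proof of Theorem 4.2.** The initial bits are independent fair signs. So $\sqrt p\,M_l(0)$ is a sum of $p$ independent centered arrays of norm $O(p^{-1/2})$. Since the teacher is balanced, its covariance is $I+O(p^{-1/3})$. Different layers are independent.

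By Lemma A.1, these arrays converge jointly to independent standard Gaussian arrays, uniformly over balanced teachers. The probability of (I1) thus tends to the Gaussian measure of a product of balls of radius $\theta/10$ with unit-norm centers. This is positive. It remains to show that (I2) and (I3) hold with probability $1-o(1)$.

For (I2), it suffices to check finitely many extreme functions $\varphi,\psi$ in (1). Each summand is centered because $\varphi$ is odd. Hoeffding's inequality bounds these sums, and the imbalance, by $p^{-1/2}\log p$ with probability $1-o(1)$.

For (I3), fix $|\lambda|\le1$. The number of signs changed by adding $\lambda$ is binomial with mean at most $p|\lambda|/2$. The expression in (I3) is $2/p$ times its absolute deviation from the mean. By Bernstein's inequality, half of the stated bound holds except with probability $2\exp(-cp^{1/10})$.

Take a union bound over $l,A,a,i$ and a grid of mesh $1/p$ in $[-1,1]$. Monotonicity extends the estimate between grid points at a cost $O(1/p)$, which is $o(p^{-7/10})$. Outside $[-1,1]$, the sum equals its value at the nearest endpoint. ∎

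## D Proof for the Spurious Networks

**Proof of Theorem 4.4.** Consider the student $W^{\boldsymbol\pi}$. Its overlaps have matched entries $1$ and unmatched entries $o(1)$. Hence

$$
\tfrac1q\,M_l(R_{l-1})[a,\pi_l(a)]=\frac1q\sum_iR_{l-1}[i,\pi_{l-1}(i)]+o(1).
$$

Two channels with the same image under $\pi_{l-1}$ have identical weights, and so identical activations. For two channels $i,i'$ with different images, balance gives $\frac1p\sum_jW^{\boldsymbol\pi}_{l,j}[a,i]W^{\boldsymbol\pi}_{l,j}[a,i']=o(1)$. The first equality in (3) then gives $\sigma_{l,a}^2=n_{l-1}+o(1)$.

Apply Theorem 3.1 with $\mu=1$. By induction on $l$ and continuity of the arcsine, every matched entry of $R_l$ equals $\rho_l+o(1)$. The probability of disagreement with the teacher is $(1-R_L)/2$, which proves the formula.

Since $\frac2\pi\arcsin u\le u$ on $[0,1]$, we have $\rho_L\le\prod_{l=1}^{L-1}n_l^{-1/2}$. Here $n_l\ge1$, with equality only when $\pi_l$ is a bijection. If $\pi_1,\dots,\pi_{L-1}$ are constant maps, then each of these $n_l$ equals $q$, and $\rho_L\le q^{-(L-1)/2}$. By Theorems 4.1 and 4.2, Algorithm 1 settles at this network with constant probability. ∎
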